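\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\pa}[1]{\langle #1\rangle}

\begin{document}

\title{Cosine $t$-SNE Finds Gaussian Clusters\\ Down to the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far apart must two Gaussian clusters be for $t$-SNE to show them? For $n$ points in $\R^d$, the best known guarantee needs a separation of at least $d^{1/4}$, although the labels can be estimated consistently once the separation is much larger than $1+(d/n)^{1/4}$. We close this gap for balanced mixtures and perplexity proportional to $n$: \textbf{with cosine distances, $t$-SNE shows the clusters down to the information-theoretic limit}. This holds for every local minimizer that does at least as well as the one-point embedding, and for the limit of gradient descent from a small random start. The argument has three parts: (1) the attraction is exactly a Laplacian quadratic form in lifted coordinates, so noise is controlled by its operator norm; (2) the rest of the loss is a barrier that keeps the embedding small; and (3) after rescaling, stationary points obey a cubic equation whose only stable solution consists of the two clusters. Global minimizers also separate three, four or five clusters. With Euclidean distances, in contrast, no such local minimizer shows two tight clusters below separation $d^{1/4}$.
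\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to look for clusters in high-dimensional data is to inspect a $t$-SNE plot \citep{tsne}. A basic question about this practice is how weak the clusters can be and still appear. The standard test case is a mixture of unit-variance Gaussians in $\R^d$ whose means are at distance of order $\Delta$.

Arora, Hu and Kothari \citep{ahk}, building on Linderman and Steinerberger \citep{ls}, proved that the early exaggeration phase shows the components when $\Delta=\widetilde\Omega(d^{1/4})$. To our knowledge this exponent has not been improved. The existing analyses, including that of Cai and Ma \citep{caima}, need almost all the affinity of a point to stay in its own cluster. For $\Delta\ll d^{1/4}$ this fails badly: with two clusters, a neighbor lies in the wrong one with probability $\frac12-o(1)$. Yet spectral methods recover almost all labels as soon as $\Delta\gg1+(d/n)^{1/4}$, which is optimal \citep{ndaoud}. It has remained open whether $t$-SNE works anywhere in between. For $n=d$, this is the entire range $1\ll\Delta\ll d^{1/4}$.

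Our starting point is an idea from the study of UMAP. Yang \citep{yang} reads its loss as a spectral clustering objective: the attraction is a Laplacian quadratic form, to first order for the Cauchy kernel, and the repulsion is a barrier. There, the smallness of the embedded distances is an assumption. We show that for $t$-SNE with a weak signal, the barrier forces the distances to be small. The spectral reading therefore becomes rigorous in the range where arguments about neighbors fail.

\begin{quote}
\textbf{Main Result.} For two balanced Gaussian clusters with $1+(d/n)^{1/4}\ll\Delta\ll d^{1/4}$ and perplexity proportional to $n$, gradient descent on the cosine $t$-SNE loss converges to a plot with two tight, correct clusters. With Euclidean distances it cannot converge to such a plot.
\end{quote}

The proof passes through the reductions
\[
\text{$t$-SNE}\;\longrightarrow\;\text{Laplacian form}+\text{barrier}\;\longrightarrow\;\text{a cubic equation in the plane}.
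\]

\paragraph{Implications.} The result (1) identifies the separation that $t$-SNE needs, (2) describes the converged output, with no exaggeration and no spectral initialization, (3) traces the exponent $1/4$ to fluctuations in the lengths of the data vectors, and (4) extends to community detection in sparse graphs.

\section{Background}\label{sec:background}

We write $\pa{f}$ for the average of $f_{ij}$ over ordered pairs $i\ne j$, and $\avg$ for an average over one index. Row averages omit $j=i$, and matrices defined only for $i\neq j$ have zero diagonal. The operator norm is $\|\cdot\|$ and the entrywise product is $\circ$. Positive constants $c,C$ depend only on the fixed parameters $K$ and $\kappa$ below.

\subsection{$t$-SNE: Affinities and Optimization}\label{sec:tsne}

\paragraph{Step 1: Conditional affinities.} \emph{Euclidean} $t$-SNE sets $p_{j|i}\propto\exp(-|x_i-x_j|^2/2\sigma_i^2)$ for $j\ne i$. \emph{Cosine} $t$-SNE does the same after replacing each $x_i$ by $x_i/|x_i|$. The bandwidth $\sigma_i$ is chosen to give a prescribed perplexity, which we take to be
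\begin{equation}\label{eq:perp}
\exp\Bigl(-\sum_jp_{j|i}\log p_{j|i}\Bigr)=e^{-\kappa}(n-1),\qquad\kappa>0\text{ arbitrary and fixed}.
\end{equation}
This is the scaling studied in \citep{af}. It corresponds to rules such as perplexity $n/100$ \citep{kb}.

\paragraph{Step 2: Symmetrization.} The distribution $P$ on pairs is $p_{ij}=(p_{j|i}+p_{i|j})/2n$. We use its density $a_{ij}=n(n-1)p_{ij}$, which satisfies $\pa a=1$ and $\avg_ja_{ij}\ge\frac12$.

\paragraph{Step 3: The loss.} For $Y=(y_1,\dots,y_n)\in(\R^2)^n$, put
\[
\Phi_{ij}=\frac1{1+|y_i-y_j|^2},\qquad\ell_{ij}=-\log\Phi_{ij},\qquad\lambda=-\log\pa\Phi,\qquad q_{ij}=e^{\lambda}\Phi_{ij}.
\]
Then $q$ is the density of a distribution $Q_Y$ on pairs, and $t$-SNE minimizes $\KL(P\|Q_Y)$. We subtract the value at the one-point embedding:
\begin{equation}\label{eq:loss}
\Loss(Y)=\KL(P\|Q_Y)-\KL(P\|Q_0)=\pa{a\ell}-\lambda.
\end{equation}
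Along a direction $V=(v_i)$, write $v_{ij}=v_i-v_j$. We have $\dot\ell_{ij}=2\Phi_{ij}(y_i-y_j)\cdot v_{ij}$, so $|\dot\ell_{ij}|\le|v_{ij}|$, and $\ddot\ell_{ij}=2\Phi_{ij}|v_{ij}|^2-\dot\ell_{ij}^2$. Hence
\begin{align}
\dot\Loss&=\pa{(a-q)\dot\ell},\label{eq:first}\\
\ddot\Loss&=\pa{(a-q)\ddot\ell}+\pa{q\dot\ell^2}-\pa{q\dot\ell}^2\;\le\;2\pa{(a-q)\Phi|v_{ij}|^2}+2\pa{q\dot\ell^2}.\label{eq:second}
\end{align}
The equality in \eqref{eq:second} gives $|\ddot\Loss|\le5\max|v_{ij}|^2\le10\sum_i|v_i|^2$, so $\nabla\Loss$ is $10$-Lipschitz.

\paragraph{Step 4: Gradient descent.} The initial points are independent and uniform in a disc of radius at most $n^{-1/2}$. We iterate $Y\leftarrow Y-h\nabla\Loss(Y)$ with a fixed step $0<h<1/10$.

We use two known facts about gradient descent with step $h<1/L$ on a real-analytic function with $L$-Lipschitz gradient. A bounded sequence of iterates converges to a stationary point \citep{ama}. The starting points from which the iterates converge to a point with a negative Hessian eigenvalue form a null set \citep{pp}.

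\subsection{Gaussian Mixtures and the Statistical Limit}\label{sec:gmm}

\begin{definition}[Balanced mixture]\label{def:gmm}
Let $\mu_1,\dots,\mu_K\in\R^d$ be the vertices of a regular simplex centered at $0$, with $|\mu_k|=\Delta$. The data are $x_i=\mu_{k_i}+g_i$, where the labels $k_i$ are uniform on $\{1,\dots,K\}$, $g_i\sim N(0,I_d)$, and all these variables are independent. We set $B_{ij}=K\mathbf 1\{k_i=k_j\}-1$, so that $\mu_{k_i}\cdot\mu_{k_j}=\Delta^2B_{ij}/(K-1)$.
\end{definition}

\begin{definition}[Display]\label{def:display}
An embedding \emph{$\eta$-displays} the clusters if there are points $c_1,\dots,c_K$, with least pairwise distance $r>0$, such that $|y_i-c_{k_i}|\le\eta r$ for at least $(1-\eta)n$ indices $i$.
\end{definition}

Like a plot, this notion does not depend on scale. A display with small $\eta$ reveals almost all labels, so the following result is the benchmark for any embedding method.

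\begin{theorem}[Ndaoud \citep{ndaoud}]\label{thm:limit}
For two components with means $\pm\mu$, the minimax expected fraction of misclassified points, over all labelings and all $|\mu|\ge\Delta$, tends to zero if and only if
\begin{equation}\label{eq:snr}
\frac{\Delta^2}{1+\sqrt{d/n}}\longrightarrow\infty.
\end{equation}
\end{theorem}

\subsection{Attraction as a Laplacian Form}\label{sec:lift}

For a symmetric matrix $W$ with Laplacian $L(W)=\diag(W\mathbf 1)-W$, one has $\sum_{i,j}W_{ij}|z_i-z_j|^2=2\tr(Z^\top L(W)Z)$. In \citep{yang} this is applied with $z_i=y_i$, after the approximation $\log(1+t)\approx t$. A classical observation of Schoenberg \citep{schoenberg} removes the approximation. Gaussian kernels are positive semidefinite, and
\[
\frac1{1+t}=\int_0^\infty e^{-xt}e^{-x}\,dx,\qquad\log(1+t)=\int_0^\infty(1-e^{-xt})\,e^{-x}\,\frac{dx}x.
\]
By the second formula, there is a map $\varphi$ from $\R^2$ to a Hilbert space, with $\varphi(0)=0$, such that
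\begin{equation}\label{eq:lift}
\ell_{ij}=|z_i-z_j|^2,\qquad z_i=\varphi(y_i).
\end{equation}
By the first formula, $\Phi$ with unit diagonal is positive semidefinite. Schur's inequality then gives
\begin{equation}\label{eq:schur}
\|N\circ\Phi\|\le\|N\|\quad\text{for every matrix $N$ and every embedding $Y$.}
\end{equation}

\section{Main Result}\label{sec:main}

Fix $K\ge2$ and $\kappa>0$. We work in the regime
\begin{equation}\label{eq:regime}
n,d\to\infty,\qquad\log n=o(\sqrt d),\qquad\Delta=o(d^{1/4}),\qquad\text{and set}\quad\theta=\frac{\sqrt{2\kappa}\,\Delta^2}{(K-1)\sqrt d}\to0.
\end{equation}
Call $Y$ an \emph{equilibrium} if $\nabla\Loss(Y)=0$, $\nabla^2\Loss(Y)\succeq0$ and $\Loss(Y)\le\theta^2$. Every global minimizer is an equilibrium. So is every local minimizer whose loss is at most that of the one-point embedding.

\begin{theorem}[The separation that $t$-SNE needs]\label{thm:main}
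Consider a balanced mixture in the regime \eqref{eq:regime}. In parts \textup{(a)--(c)}, use cosine distances, assume \eqref{eq:snr}, and fix any $\eta>0$. Each statement holds with probability tending to one.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Landscape)} If $K=2$, every equilibrium $\eta$-displays the clusters, with $|c_1-c_2|=\sqrt{2\theta}$.
\item[\textup{(b)}] \textbf{(Algorithm)} For almost every initialization, gradient descent converges to an equilibrium. For $K=2$, its output therefore $\eta$-displays the clusters.
\item[\textup{(c)}] \textbf{(More clusters)} Global minimizers exist. If $K\ge3$, each of them satisfies $|y_i-c_{k_i}|\le\eta\sqrt\theta$ for at least $(1-\eta)n$ indices, where $c_1,\dots,c_K$ lie on a circle of radius $\sqrt\theta$. For $K\in\{3,4,5\}$ these points form a regular $K$-gon, so the clusters are $\eta$-displayed.
\item[\textup{(d)}] \textbf{(Euclidean distances)} If $K=2$ and Euclidean distances are used, no equilibrium $\eta_0$-displays the clusters, for some constant $\eta_0>0$.
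\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Steps 1--4 prove (a). Steps 5, 6 and 7 prove the other three parts.

\paragraph{Step 1: The loss is a Laplacian form plus a barrier.}

Let $H_{ij}=a_{ij}-1$ for $i\ne j$. Lemma~\ref{lem:cosine} shows that the cosine affinities satisfy, in probability, $\pa{a^2}=O(1)$ and
\begin{equation}\label{eq:S}
H=\theta B+N,\qquad\|N\|=o(\theta n),\qquad\min_i\avg_ja_{ij}\ge\tfrac12,\qquad\frac{\#\{i:k_i=k\}}n\to\frac1K\ \text{ for each }k.
\end{equation}
If one of (a)--(c) failed with probability not tending to zero, it would fail along a deterministic subsequence of affinities with these properties. In Steps 1--6 we therefore fix such a sequence, take $n$ large, and pass to subsequences freely.

Let $\nu_i=\avg_jH_{ij}$. The row averages of $B$ tend to zero, so \eqref{eq:S} gives
\begin{equation}\label{eq:nu}
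\|H\|\le C\theta n,\qquad\nu_i\ge-\tfrac12,\qquad\avg\nu_i^2=o(\theta^2).
\end{equation}
Let $\psi(x)=e^{-x}-1+x\ge0$ and $R=\pa{\psi(\ell-\lambda)}$. Since $\pa{e^{\lambda-\ell}}=1$, we have $R=\pa\ell-\lambda$. Put $b_i=|z_i|^2=\log(1+|y_i|^2)$. By \eqref{eq:loss} and \eqref{eq:lift},
\begin{equation}\label{eq:split}
\Loss(Y)=\frac{2\tr(Z^\top L(H)Z)}{n(n-1)}+R=2\avg(\nu_ib_i)-2\pa{H_{ij}\,z_i\cdot z_j}+R.
\end{equation}
This identity is exact. We will also use that any matrix $W$ with zero diagonal and any vectors $w_i$ satisfy
\begin{equation}\label{eq:psd}
|\pa{W_{ij}\,w_i\cdot w_j}|\le\frac{\|W\|}{n-1}\avg|w_i|^2.
\end{equation}

\paragraph{Step 2: The barrier keeps the embedding small.}

The barrier $R$ is small only if most $\ell_{ij}$ are nearly equal. In the plane, this forces most of them to be nearly zero.

\begin{lemma}[Confinement]\label{lem:confine}
If $\Loss(Y)\le\theta^2$ and $\lambda\le0.01$, then $\lambda\le C\theta$ and, after a translation of $Y$,
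\[
D:=\avg\min(b_i^2,b_i)\le C\theta^2.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Since $\pa{1-\Phi}\le\lambda$, some row of $1-\Phi$ has average at most $\lambda$. Translate the corresponding point to the origin. If $|y|^2>20\lambda$, then $|y|^2/(1+|y|^2)>10\lambda$. Hence $I=\{j:|y_j|^2\le20\lambda\}$ has at least $0.9n$ elements.

Cover the disc $|y|^2\le20\lambda$ by $C$ cells of squared diameter at most $\lambda/2$. By Cauchy--Schwarz, at least $|I|^2/C-|I|\ge cn^2$ pairs share a cell. Such pairs have $\ell_{ij}\le\lambda/2$, so $\psi(\ell_{ij}-\lambda)\ge\lambda^2/8$. Thus
\begin{equation}\label{eq:Rlambda}
R\ge c\lambda^2.
\end{equation}

Now let $|y_i|^2>80\lambda$ and $j\in I$. Then $b_i\ge40\lambda$ and $|y_i-y_j|\ge|y_i|/2$, so $\ell_{ij}\ge\max(b_i/4,\,b_i-\log4)$. It follows that
\[
\psi(\ell_{ij}-\lambda)\ge\psi(b_i/5)\ge c\min(b_i^2,b_i)\qquad\text{and}\qquad\psi(\ell_{ij}-\lambda)\ge b_i-3.
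\]
The points with $|y_i|^2\le80\lambda$ contribute at most $C\lambda^2$ to $D$. So the first bound and \eqref{eq:Rlambda} give $R\ge cD$. For the second bound, let $X=\avg(b_i\mathbf 1\{b_i>30\})$, and let $R_\infty$ be the contribution to $R$ of the pairs with $\max(b_i,b_j)>30$. Counting both orders of each pair gives
\begin{equation}\label{eq:far}
R_\infty\ge2\cdot0.9\cdot0.9\,X\ge1.6X.
\end{equation}

In the first term of \eqref{eq:split}, use $\nu_i\ge-\frac12$ where $b_i>30$ and Cauchy--Schwarz elsewhere:
\begin{equation}\label{eq:degree}
2\avg(\nu_ib_i)\ge-X-o(\theta)\sqrt D.
\end{equation}
By \eqref{eq:psd}, the second term has size at most $C\theta\avg b_i\le C\theta(\sqrt D+D)$. Altogether,
\[
\theta^2\ge\Loss(Y)\ge\tfrac38R-C\theta(\sqrt R+R).
\]
Since $\theta\to0$, we get $R\le C\theta^2$, and both claims follow.
\end{proof}

Because $\pa{a^2}=O(1)$, the hypothesis $\lambda\le0.01$ follows from $\Loss(Y)\le\theta^2$; see Lemma~\ref{lem:global}. So Lemma~\ref{lem:confine} applies to every equilibrium. It also gives $\max_ib_i\le1+nD$. Thus the set $\{\Loss\le\theta^2\}$ is compact modulo translations, and global minimizers exist.

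\paragraph{Step 3: Rescaled stationary points solve a cubic equation.}

Take a sequence of stationary points satisfying the conclusions of Lemma~\ref{lem:confine}. Put $u_i=y_i/\sqrt\theta$ and $J=\{i:|y_i|\le1\}$. The bound on $D$ gives
\begin{equation}\label{eq:moments}
|J^c|\le C\theta^2n,\qquad\avg\bigl(|u_i|^4\mathbf 1_J(i)\bigr)\le C.
\end{equation}
Along a subsequence, the empirical law of $(k_i,u_i)$ converges weakly to the law of a pair $(k,u)$, with $k$ uniform and $\E|u|^4<\infty$. We may also assume that $s_n=(e^\lambda-1)/\theta$ converges to some $s$. Let $(k',u')$ be an independent copy of $(k,u)$, and write $B=K\mathbf 1\{k=k'\}-1$ inside expectations.

The pairs that meet $J^c$ have mass $O(\theta^2)$ under each of the densities $1$, $q$ and $a$. For $q$, this holds because $q\le e^\lambda$. For $a$, the mass is at most $2\avg((1+\nu_i)\mathbf 1_{J^c})$, and we apply Cauchy--Schwarz with \eqref{eq:nu}.

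Let $v_i=f(k_i,u_i)$, where $f$ is bounded and continuous, and write $v=f(k,u)$, $v'=f(k',u')$. We insert the exact formula
\begin{equation}\label{eq:residual}
\frac{a_{ij}-q_{ij}}\theta=B_{ij}+\Phi_{ij}\bigl(|u_i-u_j|^2-s_n\bigr)+\frac{N_{ij}}\theta
\end{equation}
into \eqref{eq:first} and divide by $2\theta^{3/2}$. There are three contributions.
\begin{itemize}
\item Pairs meeting $J^c$ contribute $O(\theta^{1/2})$, since $\dot\ell$ is bounded.
\item On $J\times J$, the noise contributes $\theta^{-1}\pa{N_{ij}\Phi_{ij}(u_i-u_j)\cdot v_{ij}\,\mathbf 1_{J\times J}}$. Expanding the dot product gives eight bilinear forms in $N\circ\Phi$, evaluated on vectors of length $O(\sqrt n)$. By \eqref{eq:schur}, the total is $O(\|N\|/\theta n)=o(1)$.
\item The remaining integrand converges locally uniformly and is at most $C(1+|u_i|^3+|u_j|^3)$ in size. It is uniformly integrable by \eqref{eq:moments}.
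\end{itemize}
We obtain $\E[(B+|u-u'|^2-s)(u-u')\cdot(v-v')]=0$. Since $f$ is arbitrary, symmetry gives
\begin{equation}\label{eq:limit}
\E\bigl[(B+|u-u'|^2-s)(u-u')\bigm|k,u\bigr]=0\quad\text{almost surely}.
\end{equation}
Passing to the limit in $\pa{1-q}/\theta=0$ in the same way gives $s=\E|u-u'|^2$.

These equations are translation invariant, so assume $\E u=0$. Let $\Sigma=\E uu^\top$, $m_k=\E[u\mid k]$ and $w=\E|u|^2u$. Then $s=2\tr\Sigma$, and expanding \eqref{eq:limit} gives
\begin{equation}\label{eq:cubic}
(|u|^2-\tr\Sigma)\,u+2\Sigma u=m_k+w.
\end{equation}
By continuity, this holds on the whole support of each class.

\paragraph{Step 4: The only stable solution consists of the two clusters.}

Let $K=2$, so that $m_2=-m_1$. Rotate so that $\Sigma$ is diagonal and, with $u=(\alpha,\beta)$, the number $M=\E\alpha^2-\E\beta^2$ is nonnegative. Writing $m_k+w=(h_k,h_k')$, equation \eqref{eq:cubic} becomes
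\begin{equation}\label{eq:coords}
(|u|^2+M)\,\alpha=h_k,\qquad(|u|^2-M)\,\beta=h_k'.
\end{equation}
Fix a class, and let $u_0=(\alpha_0,\beta_0)$ be a point of least norm in its support.

\textit{Case (i): $|u_0|^2>M$.} For every $u$ in the support, $\rho=|u|^2$ solves
\[
\rho=\frac{h_k^2}{(\rho+M)^2}+\frac{h_k'^2}{(\rho-M)^2}.
\]
On $(M,\infty)$ the right side is nonincreasing, so $\rho$ is unique. By \eqref{eq:coords}, the class is a single point.

\textit{Case (ii): $|u_0|^2\le M$.} The first equation in \eqref{eq:coords} gives $\alpha^2\le\alpha_0^2\le M$ throughout the class.

Suppose that some class is in case (ii). The first coordinate of its mean then has square at most $M$. The other class is either in case (ii) as well, or is a single point at the opposite mean. Either way, $\alpha^2\le M$ almost surely. But $\E\alpha^2=M+\E\beta^2$, so $\beta=0$ and $\alpha^2=M$ almost surely. If $M=0$, then $u=0$. If $M>0$, then $\alpha=h_k/2M$. So in every case each class is a single point, and $u=\pm m_1$. Now \eqref{eq:cubic} reads $2|m_1|^2m_1=m_1$, and therefore
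\[
m_1=0\qquad\text{or}\qquad|m_1|^2=\tfrac12.
\]

Suppose that $m_1=0$, so that $u=u'$ and $s=0$. Fix a unit vector $e$, and take $v_i=e$ on one class and $v_i=-e$ on the other. Divide \eqref{eq:second} by $\theta$ and use \eqref{eq:residual}. As in Step 3, the pairs meeting $J^c$ contribute $O(\theta)$, the noise contributes $o(1)$, and the rest converges. This gives
\[
\limsup\ddot\Loss/\theta\le2\,\E\bigl[B|v-v'|^2\bigr]+8\,\E\bigl[((u-u')\cdot(v-v'))^2\bigr]=-4,
\]
which is impossible at an equilibrium. Hence every subsequential limit of rescaled equilibria places the two classes at two points at distance $\sqrt2$. This proves (a).

\paragraph{Step 5: Gradient descent reaches an equilibrium.}

At the start, $\Loss$ and $\lambda$ are at most $\max|y_i-y_j|^2\le4/n$. By \eqref{eq:snr}, this is less than $\theta^2$. Join consecutive iterates by segments. Since $h<1/10$, the loss is nonincreasing along the resulting path. By Lemma~\ref{lem:confine}, the continuous function $\lambda$ takes no value in $(C\theta,0.01]$ on this path. So $\lambda\le C\theta$ throughout, and the lemma bounds the diameters of the iterates. The centroid is constant, because $\Loss$ is translation invariant. The iterates are therefore bounded. By the two facts in Section~\ref{sec:tsne}, they converge to a stationary point, whose Hessian is almost surely positive semidefinite. This proves (b).

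\paragraph{Step 6: Global minimizers with more clusters.}

Let $K\ge3$, and let $(k,u)$ be a limit of rescaled global minimizers as in Step 3. We divide \eqref{eq:split} by $\theta^2$ and bound it from below.

By \eqref{eq:far} and \eqref{eq:degree}, $2\avg(\nu_ib_i)+R_\infty\ge-o(\theta^2)$. The nonnegative function $\psi(\ell-\lambda)/\theta^2$ converges locally uniformly to $\frac12(|u-u'|^2-s)^2$. Hence
\[
\liminf\,(R-R_\infty)/\theta^2\ge\tfrac12\Var|u-u'|^2.
\]
Since $\avg b_i\le C\theta$, \eqref{eq:psd} gives $\pa{N_{ij}z_i\cdot z_j}=o(\theta^2)$. Finally, $z_i\cdot z_j/\theta=(b_i+b_j-\ell_{ij})/2\theta$ converges locally uniformly to $u_i\cdot u_j$. Its size is at most $(b_i+b_j)/2\theta$, which is uniformly integrable because $D\le C\theta^2$. Therefore
\[
\liminf\Loss/\theta^2\ge\tfrac12\Var|u-u'|^2-2\,\E[B\,u\cdot u'].
\]
The right side is translation invariant. Center $u$ and regard it as a complex number. Then $\frac12\Var|u-u'|^2=\E|u|^4+|\E u^2|^2$ and $\E[B\,u\cdot u']=\E|m_k|^2$. So the right side equals
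\begin{equation}\label{eq:squares}
-1+\E(|u|^2-1)^2+|\E u^2|^2+2\,\E|u-m_k|^2.
\end{equation}

For comparison, place the classes at the vertices of a regular $K$-gon of radius $\sqrt\theta$. The $u_i$ are then bounded, the estimates above become limits, and $\Loss/\theta^2\to-1$. Hence the three nonnegative terms in \eqref{eq:squares} vanish for the minimizers. This means that $u=m_k$, $|m_k|=1$ and $\sum_km_k=\sum_km_k^2=0$.

The elementary symmetric polynomials of the $m_k$ thus satisfy $e_1=e_2=0$. Since $|m_k|=1$, they also satisfy $e_{K-j}=e_K\overline{e_j}$. For $K\le5$, it follows that $e_1=\dots=e_{K-1}=0$, so the $m_k$ are the $K$th roots of a number of modulus one. This proves (c).

\paragraph{Step 7: Euclidean affinities make tight clusters unstable.}

By Lemma~\ref{lem:euclid}, with probability tending to one, at least $cn$ points have $\avg_ja_{ij}\le\frac34$, and every set containing a third of all pairs has $P$-mass at least $c$. If (d) were false, there would be a sequence of such affinities, with asymptotically equal classes, and equilibria that $\eta_n$-display the clusters with $\eta_n\to0$. Let $r_n=|c_1-c_2|$, and call $i$ \emph{good} if $|y_i-c_{k_i}|\le\eta_nr_n$. Along a subsequence, $r_n\to r\in[0,\infty]$.

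\textit{Case (i): $r=\infty$.} Let $S$ be the set of pairs of good points from different classes. On $S$, the kernel $\Phi$ is $o(1)$ times its least value on good pairs within a class. So $Q_Y(S)\to0$ while $P(S)\ge c$, which forces $\KL(P\|Q_Y)\to\infty$. But \eqref{eq:perp} and convexity give $\KL(P\|Q_0)\le\kappa$. This contradicts $\Loss\le\theta^2$.

\textit{Case (ii): $r<\infty$.} Put $\phi=1/(1+r^2)$, so that $\pa\Phi\to(1+\phi)/2$. Choose a good $i$ with $\avg_ja_{ij}\le\frac34$. Move only $y_i$, along a unit vector perpendicular to $c_1-c_2$. Then $\dot\ell_{ij}=o(1)$ for good $j$, and $|\dot\ell_{ij}|\le1$ for all $j$. Also $\avg_jq_{ij}\Phi_{ij}\to(1+\phi^2)/(1+\phi)\ge2\sqrt2-2$. By \eqref{eq:second},
\[
\tfrac n4\,\ddot\Loss\le\tfrac34-(2\sqrt2-2)+o(1)<0.
\]
This is again a contradiction, and (d) follows. \hfill$\square$

\subsection{Synthesis: Weak-Signal $t$-SNE as a Spectral Method}

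For two clusters, the proof describes the cosine pipeline as follows.
\begin{enumerate}
\item \textbf{The affinities} carry a signal of size $\theta=o(1)$ under entrywise noise of order one. In operator norm, however, the noise is smaller than the signal.
\item \textbf{The barrier} confines almost all points to scale $\sqrt\theta$. At that scale the Laplacian form and the barrier are both of order $\theta^2$.
\item \textbf{The optimization} has two limiting stationary states, up to rigid motions. The one-point state is a strict saddle, and the other state shows the clusters.
\end{enumerate}

\section{Analysis and Discussion}\label{sec:discussion}

\subsection{Sharpness of the Conditions}

Condition \eqref{eq:snr} matches Theorem~\ref{thm:limit} with no logarithmic loss. Table~\ref{tab:summary} compares the guarantees.

\begin{table}[h]
\centering
\caption{Two balanced Gaussian clusters. The middle rows assume \eqref{eq:perp} and \eqref{eq:regime}.}
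\label{tab:summary}
\vskip 0.1in
\begin{small}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Separation}&\textbf{Outcome}\\
\midrule
Euclidean, early exaggeration \citep{ahk}&$\Delta=\widetilde\Omega(d^{1/4})$&Clusters shown\\[3pt]
Euclidean, any equilibrium&$\Delta\ll d^{1/4}$&No tight clusters\\[3pt]
Cosine, any equilibrium&$1+(d/n)^{1/4}\ll\Delta\ll d^{1/4}$&Clusters shown\\[3pt]
Any estimator \citep{ndaoud}&$\Delta=O(1+(d/n)^{1/4})$&Not consistent\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

The theorem assumes equal mixture weights and proportional perplexity, and it gives no convergence rate. For $K\ge3$ it describes only global minimizers, and for $K\ge6$ it does not assert that the points $c_k$ are distinct. Part (d) excludes tight clusters, but not weaker traces of the labels in the plot.

\subsection{A Common Framework for Mixtures and Graphs}

Steps 1--5 use the data only through \eqref{eq:S}. The bound on $\pa{a^2}$ enters only in Lemma~\ref{lem:global}, which the analysis of gradient descent does not need. Sparse affinities are therefore allowed.

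\begin{corollary}[Stochastic block model]\label{cor:sbm}
Give $n$ vertices independent uniform labels in $\{1,2\}$, and join $i$ and $j$ independently with probability $p(1+\theta B_{ij})$. Suppose that $p\le\frac12$, $np/\log n\to\infty$, $0<\theta\to0$ and $np\,\theta^2\to\infty$. Let $P$ be uniform on the edges. For every $\eta>0$, with probability tending to one, gradient descent converges to an embedding that $\eta$-displays the communities.
\end{corollary}

\begin{proof}
Condition on the labels. With probability tending to one, the adjacency matrix satisfies $\|A-\E A\|\le C\sqrt{np}$ \citep{lr}, and all degrees are $(1+o(1))np$ by Chernoff's bound. The first bound and $\pa B\to0$ give $\pa A=p(1+o(\theta))$. Hence $a=A/\pa A$ satisfies \eqref{eq:S}. Also $n\theta^2\to\infty$. Step 5 gives convergence to an equilibrium with $\lambda\le C\theta$, and Steps 3 and 4 apply to it.
\end{proof}

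The condition $np\,\theta^2\to\infty$ is necessary for any method to recover all but $o(n)$ labels \citep{mns}.

\subsection{Why Normalization Matters}

In $|x_i-x_j|^2$, the term $|x_j|^2$ fluctuates by about $\sqrt d$, which exceeds the signal $\Delta^2$ when $\Delta\ll d^{1/4}$. The inner products fluctuate just as much. The difference is that the fluctuations of the inner products cancel in operator norm, whereas that of $|x_j|^2$ is repeated in every row. Long vectors thus receive little affinity, an instance of the hubness phenomenon \citep{hubs}. Step 7 shows that they are pushed out of any tight cluster. Normalization removes this term.

\subsection{Relationship to Prior Work}

\begin{itemize}
\item Yang \citep{yang} supplies the view of the loss as a Laplacian form plus a barrier, on which \eqref{eq:split} is modeled. Linderman and Steinerberger \citep{ls} and Cai and Ma \citep{caima} relate the early exaggeration phase to spectral clustering.
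\item Steinerberger and Zhang \citep{sz} found the quartic functional $\Var|u-u'|^2$ in a mean-field expansion for one random cluster. They asked for an extension to several clusters, and suggested expansion properties as a route to rigorous bounds. Corollary~\ref{cor:sbm} gives such an extension for two weakly separated communities.
\item Li and Mossel \citep{lm} show that optimal embeddings of nearly equidistant data lie in a small ball. Our embeddings also shrink, but they show the clusters after magnification.
\item Haridas and Murray \citep{hm} use symmetries to construct many critical points of the $t$-SNE energy. In our regime, the stationary points of low loss have only two limiting shapes when $K=2$.
\item The limiting energy is related to the s-stress of multidimensional scaling, whose landscape is studied in \citep{cmrb}. Norms of random inner-product kernel matrices are studied in \citep{fm}. Lemma~\ref{lem:noise} gives a short proof of the bound that we need.
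\end{itemize}

\subsection{Implications for Practice}

Within the model studied here, the theorem supports three points.
\begin{enumerate}
\item \textbf{Metric:} For noisy, centered, high-dimensional data, cosine distance can produce tight, correct clusters where Euclidean distance cannot.
\item \textbf{Neighborhood purity:} A plot can be correct even if the neighbors of a point share its label barely more often than by chance.
\item \textbf{Scale:} A very small embedding need not indicate failure. For two clusters, the squared gap is twice the contrast $\theta$ in the affinities.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

For two balanced Gaussian clusters at proportional perplexity, cosine $t$-SNE needs no more separation than the best estimator, while Euclidean $t$-SNE cannot form tight clusters below $d^{1/4}$. The positive result comes from writing the loss exactly as a Laplacian form plus a barrier. This replaces assumptions on individual neighborhoods by a bound on an operator norm, and reduces the landscape to an equation that can be solved by hand.

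\newpage
\appendix
\section{Proof Details}\label{app:proof}

In Sections~\ref{app:noise} and~\ref{app:affinities} we assume \eqref{eq:regime} and put $\xi_{ij}=g_i\cdot g_j/\sqrt d$. For fixed $t$ and large $d$,
\[
\E e^{t\xi_{ij}}=(1-t^2/d)^{-d/2}=e^{t^2/2}+O(1/d).
\]

\subsection{The Norm of the Noise}\label{app:noise}

We use two published inequalities. The Maurey--Pisier inequality \citep{pisier} states that a smooth function $F$ of a standard Gaussian vector $G$, with values in a normed space, satisfies $\E\|F(G)-\E F(G)\|\le\frac\pi2\E\|DF(G)G'\|$, where $G'$ is an independent copy of $G$. Lata{\l}a's inequality \citep{latala} states that a matrix $T$ with independent centered entries satisfies
\[
\E\|T\|\le C\Bigl[\max_i\Bigl(\sum_j\E T_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\E T_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\E T_{ij}^4\Bigr)^{1/4}\Bigr].
\]

\begin{lemma}\label{lem:noise}
Let $\tau=\sqrt{2\kappa}$. For $i\ne j$, let $w_{ij}=e^{\tau\xi_{ij}-\kappa}$ and $W_{ij}=w_{ij}-1$. Then $\E\|W\|\le C(\sqrt n+n/\sqrt d)$.
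\end{lemma}

\begin{proof}
We have $\|\E W\|=O(n/d)$. Let $G$ be the matrix with rows $g_i$. The derivative of $W$ in the direction $G'$ is $\tau(\Gamma+\Gamma^\top)$, where $\Gamma_{ij}=w_{ij}\,g_i'\cdot g_j/\sqrt d$. By the Maurey--Pisier inequality, it suffices to bound $\E\|\Gamma\|$.

Given $G$, the rows of $\Gamma$ are independent centered Gaussian vectors. With $\Lambda_i=\diag(w_{ij})_j$, row $i$ has covariance $\Lambda_iGG^\top\Lambda_i/d\preceq(\|G\|^2/d)\Lambda_i^2$. Add an independent centered Gaussian vector to each row to reach this upper bound. By Jensen's inequality, the expected norm does not decrease. The entries are now independent, so Lata{\l}a's inequality gives
\[
\E\bigl[\|\Gamma\|\bigm|G\bigr]\le C\,\frac{\|G\|}{\sqrt d}\,\sqrt n\,\Bigl[\bigl(\max_i\avg_jw_{ij}^2\bigr)^{1/2}+\pa{w^4}^{1/4}\Bigr].
\]
We have $\E\pa{w^4}\le C$. Given $g_i$, the variables $w_{ij}^2$ are independent with mean $f_i=\exp(2\tau^2|g_i|^2/d-2\kappa)$. Therefore
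\[
\E\max_i|\avg_jw_{ij}^2-f_i|^2\le n\,\E w_{12}^4/(n-1)\le C.
\]
With $m=\log n=o(d)$, the chi-square moment generating function gives $\E\max_if_i\le(n\E f_1^m)^{1/m}\le C$. Since $\E\|G\|^2\le C(n+d)$, Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{The Affinities of a Gaussian Mixture}\label{app:affinities}

We begin with three facts that serve for both metrics.

\paragraph{Uniform bounds.} By Gaussian and chi-square tail bounds, with probability tending to one,
\begin{equation}\label{eq:event}
\max_i\Bigl|\frac{|g_i|^2}d-1\Bigr|\le C\sqrt{\frac{\log n}d},\qquad\max_{i,k}|g_i\cdot\mu_k|\le C\Delta\sqrt{\log n},\qquad\max_{i\ne j}|\xi_{ij}|\le C\sqrt{\log n}.
\end{equation}

\paragraph{Sampling.} Let $\zeta_1,\dots,\zeta_{n-1}$ be i.i.d., with each exponential moment of $|\zeta_1|$ bounded as $n\to\infty$. For fixed $T$ and $m\in\{0,1\}$,
\begin{equation}\label{eq:sampling}
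\E\sup_{0\le t\le T}\bigl|\avg_j\zeta_j^me^{t\zeta_j}-\E\zeta_1^me^{t\zeta_1}\bigr|^4=O(n^{-2}).
\end{equation}
To see this, bound the supremum by the value at $0$ plus the integral of the absolute derivative. Then use the fourth moment of a centered average. We apply \eqref{eq:sampling} to row $i$ conditionally on $(k_i,g_i)$, when $|g_i|^2\le2d$. By a union bound, the errors tend to zero in probability uniformly over the rows. In particular, for each fixed $t$, the quantity $\max_i\avg_je^{t|\xi_{ij}|}$ is bounded by a constant with probability tending to one.

\paragraph{Calibration.} Suppose that $p_{j|i}\propto e^{\tau_i\gamma_{ij}}$ for some numbers $\gamma_{ij}$, and let $M_i(t)=\avg_je^{t\gamma_{ij}}$. Equation \eqref{eq:perp} says that $tM_i'/M_i-\log M_i$ equals $\kappa$ at $t=\tau_i$. This function is increasing for $t\ge0$. Given $v>0$, put
\[
M(t)=e^{vt^2/2},\qquad\tau=\sqrt{2\kappa/v},\qquad\delta_i=\sup_{[0,2\tau]}\bigl(|M_i-M|+|M_i'-M'|\bigr).
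\]
If $\delta_i$ is small, the function above is $vt^2/2+O(\delta_i)$ on $[0,2\tau]$. So $\tau_i=\tau+O(\delta_i)$ and $\log M_i(\tau_i)=\kappa+O(\delta_i)$. Hence
\begin{equation}\label{eq:calibrated}
(n-1)p_{j|i}=\exp\bigl(\tau\gamma_{ij}-\kappa+O(\delta_i(1+|\gamma_{ij}|))\bigr).
\end{equation}

\begin{lemma}\label{lem:cosine}
Under \eqref{eq:snr}, the cosine affinities satisfy $\|H-\theta B\|=o_P(\theta n)$ and $\pa{a^2}=O_P(1)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:snr} implies
\begin{equation}\label{eq:small}
n^{-1/2}+(1+\Delta)/\sqrt d=o(\theta).
\end{equation}
Take $v=1$ and $\gamma_{ij}=r_ir_j\,x_i\cdot x_j/\sqrt d$, where $r_i=\sqrt d/|x_i|$. Let $\zeta_{ij}=\xi_{ij}+(\theta/\tau)B_{ij}$. Then
\[
\varepsilon_{ij}:=\gamma_{ij}-\zeta_{ij}=(r_ir_j-1)\zeta_{ij}+r_ir_j\,(g_i\cdot\mu_{k_j}+g_j\cdot\mu_{k_i})/\sqrt d.
\]
On the event \eqref{eq:event}, we have $\max|\varepsilon_{ij}|\le C(\log n+\Delta\sqrt{\log n})/\sqrt d=o(1)$. On the same event, $|r_i-1|\le C\bigl||x_i|^2/d-1\bigr|$, and the right side has each $L^m$ norm $O(d^{-1/2})$. Hence
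\[
\pa{\varepsilon^8}^{1/8}=O_P\bigl((1+\Delta)/\sqrt d\bigr)=o_P(\theta).
\]

Given $(k_i,g_i)$, the variables $\zeta_{ij}$ are i.i.d. Each is the sum of an $N(0,|g_i|^2/d)$ variable and an independent centered variable of size $O(\theta)$. Their moment generating function and its derivative thus differ from $M$ and $M'$ by $O(||g_i|^2/d-1|+\theta^2)$. Let $\delta_i^\circ$ be the sum of their two sampling errors in \eqref{eq:sampling}. On the event \eqref{eq:event},
\[
\delta_i\le\delta_i^\circ+C\bigl||g_i|^2/d-1\bigr|+C\theta^2+C\avg_j|\varepsilon_{ij}|e^{C|\xi_{ij}|}.
\]
It follows that $\max_i\delta_i=o_P(1)$. By \eqref{eq:small} and H\"older's inequality, also $(\avg\delta_i^4)^{1/4}=o_P(\theta)$. Now \eqref{eq:calibrated} gives
\[
\bigl|(n-1)p_{j|i}-w_{ij}(1+\theta B_{ij})\bigr|\le Ce^{C|\xi_{ij}|}\bigl(\delta_i+|\varepsilon_{ij}|+\theta^2\bigr).
\]
By Cauchy--Schwarz, the right side has Frobenius norm $o_P(\theta n)$. After symmetrization, the same bound holds for $a_{ij}-w_{ij}(1+\theta B_{ij})$. In particular, $\pa{a^2}=O_P(1)$.

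Finally, $w_{ij}(1+\theta B_{ij})-1-\theta B_{ij}$ is the $(i,j)$ entry of $W+\theta\,W\circ B$. Restricting a matrix to its diagonal blocks does not increase its norm, so $\|W\circ B\|\le(K+1)\|W\|$. Lemma~\ref{lem:noise} and \eqref{eq:small} give $\|W\|=o_P(\theta n)$.
\end{proof}

\begin{lemma}\label{lem:euclid}
With probability tending to one, the Euclidean affinities have the following properties. At least $cn$ rows of $a$ have average at most $\frac34$. Every set containing at least a third of the pairs has $P$-mass at least $c$.
\end{lemma}

\begin{proof}
Terms that depend only on $i$ do not affect $p_{j|i}$. So we may take
\[
\gamma_{ij}=\frac{x_i\cdot x_j}{\sqrt d}+\frac{d-|x_j|^2}{2\sqrt d}=\xi_{ij}+\chi_j+o(1),\qquad\chi_j=\frac{d-|g_j|^2}{2\sqrt d},
\]
where the error is uniform on the event \eqref{eq:event}. Given $g_i$, the pairs $(\xi_{ij},\chi_j)$ are i.i.d. When $|g_i|^2/d\to1$, they converge in law to $N(0,1)\otimes N(0,\frac12)$ with bounded exponential moments. Take $v=\frac32$. Then \eqref{eq:sampling} gives $\max_i\delta_i=o_P(1)$, and \eqref{eq:calibrated} applies.

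With probability tending to one, every $j$ with $\chi_j<0$ therefore satisfies
\[
\sum_ip_{j|i}\le Ce^{\tau\chi_j/2}\avg_ie^{2\tau|\xi_{ij}|}\le Ce^{\tau\chi_j/2}.
\]
This is at most $\frac12$ when $\chi_j$ is below a negative constant, which holds for at least $cn$ indices. Row $j$ of $a$ has average $\frac12(1+\sum_ip_{j|i})$, so the first claim follows.

For the second claim, nine tenths of the pairs have $|\xi_{ij}|+|\chi_j|\le C$, with probability tending to one. On these pairs $a_{ij}\ge c$, by \eqref{eq:calibrated}.
\end{proof}

\subsection{Excluding Spread-Out Embeddings}\label{app:global}

\begin{lemma}\label{lem:global}
Assume \eqref{eq:S} and $\pa{a^2}=O(1)$. Then every sequence of embeddings with $\Loss\le\theta^2$ has $\lambda\to0$.
\end{lemma}

\begin{proof}
For fixed $0<\delta<T$,
\[
\log(q+\delta)=\log\delta+\int_\delta^T\frac q{q+x}\,\frac{dx}x+\log(1+q/T).
\]
The kernel $q_{ij}/(q_{ij}+x)=(1+xe^{-\lambda}+xe^{-\lambda}|y_i-y_j|^2)^{-1}$ is positive semidefinite, with diagonal at most one. By \eqref{eq:psd}, its average against $H$ is $O(\theta)$. Since $\log(1+t)\le\sqrt t$ and $\pa q=1$, Cauchy--Schwarz gives $|\pa{H\log(1+q/T)}|=O(T^{-1/2})$. Also $\pa H=0$. Letting $n\to\infty$ and then $T\to\infty$ shows that $\pa{H\log(q+\delta)}\to0$.

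Put $f(x)=x-1-\log x\ge0$. Then
\[
\theta^2\ge\Loss=-\pa{a\log q}\ge-\pa{\log(q+\delta)}-o(1)=\pa{f(q+\delta)}-\delta-o(1).
\]
Since $\delta$ is arbitrary, $q_{ij}\to1$ in probability for a uniformly random pair.

Suppose that $\lambda\ge\lambda_0>0$ along a subsequence. Then almost all pairs satisfy $|y_i-y_j|^2\le2(e^\lambda-1)$. So some disc of this squared radius contains $n/2$ points. Cover it by $C$ cells of squared diameter $(e^\lambda-1)/2$. A positive fraction of all pairs share a cell, and these pairs have $q_{ij}\ge2/(1+e^{-\lambda_0})>1$. This contradicts $q_{ij}\to1$.
\end{proof}

\end{document}
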